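# Exact Optimal Rates of Linear-Span Distributed Optimization with Local Updates, with an Application to Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication local updates can save in smooth, strongly convex distributed optimization. We consider all methods that combine gradients and mixed vectors linearly, with coefficients common to the agents, and evaluate τ gradients per communication round. For every τ, every condition number κ ≥ 4, and every mixing bound λ < 1, we find the exact optimal convergence factor per round, in the worst case over objectives, dimensions, and networks. An explicit algorithm that transmits one vector per round attains it. For large κ, the first local update helps exactly when λ < 3/5, the second helps exactly when λ < 1/3, and further updates do not help. Under exact averaging, one local update reduces the number of rounds by a factor tending to √3, and two reduce it by a factor tending to 2. The same rates are attained with infinite-horizon pure differential privacy under affine adjacency, with convergence to a perturbed minimizer.

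## I. Introduction

In distributed optimization, agents minimize the average of their objectives by alternating gradient evaluations with exchanges over a network. Since exchanges are often the more expensive operation, many algorithms insert communication-free local updates between them. We write τ for the number of gradient evaluations per round, so that τ = 2 means one local update.

Wang and Wang [2] studied this choice for the gradient-tracking algorithm DIGing [3] by solving performance estimation problems. They found that τ = 2 gives the full benefit and that the benefit is smaller on poorly connected graphs. Building on this finding and on [4], Maithripala, Qiu, and Lin [1] designed a differentially private gradient-tracking method with one local update. They proved linear convergence for small stepsizes and observed a gain per round in simulations.

However, results about one recursion do not separate the value of a local update from the inefficiency of that recursion. Can a method with one local update outperform every method without one? Is a second local update useless for every method? How do the answers depend on the network?

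Existing complexity theory is too coarse for these questions. With objective condition number κ and network condition number χ, the optimal number of rounds per digit of accuracy has order √(κχ) [5], [6]. Local training can reach the accelerated order under exact averaging [7], but cannot improve it in the worst case [8]. These results hold up to constant factors, and the effect of a local update lies within those factors. Exact rates are known for particular gradient-tracking algorithms [9] and at two extremes of our problem. For a single objective, the optimal factor per gradient is 1 − 1/√κ [10], [11]. With exact averaging and exact local minimization, Peaceman–Rachford splitting has factor (√κ − 1)/(√κ + 1) [12]. We are not aware of a published determination of the optimal factor with one local update, even under exact averaging.

The contributions are as follows. They concern the linear-span methods of Definition 1, and the matching statements assume κ ≥ 4.

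1. We prove a lower bound for every τ. The central construction shows that, on well-connected networks, every method with one local update is strictly slower than the best method with two.
2. We give an explicit algorithm whose error matches this bound at every horizon, up to a factor independent of the horizon.
3. We obtain the exact connectivity thresholds at which the first and second local updates stop helping. Saturation at τ = 2 holds for optimal methods on moderately connected networks, but fails on well-connected ones.
4. We show that differential privacy under the adjacency relation of [1] costs nothing in the convergence factor.

The lower bound extends the zero-chain construction of Drori and Taylor [11] by coupling it to a mixing operator. The upper bound uses the interpolation inequality of [13] in the weighted off-by-one form of [14], together with lossless filter structures from signal processing [15].

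## II. Problem Formulation and Preliminaries

A network of $n$ agents seeks the minimizer $x^\star$ of $\frac1n\sum_i f_i(x)$ over $\mathbb R^d$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa:=L/\mu>1$.

**Assumption 2.** The mixing matrix $W$ is symmetric, nonnegative, and doubly stochastic, with $\|W-J\|_2\le\lambda<1$, where $J=\mathbf 1\mathbf 1^{\rm T}/n$. We set $\chi:=(1+\lambda)/(1-\lambda)$.

For a stacked vector $y=(y_i)_i$, let $\nabla\mathbf f(y)=(\nabla f_i(y_i))_i$, and let $W$ act as $W\otimes I_d$. Put $\mathbf x^\star=\mathbf 1\otimes x^\star$ and $g^\star=\nabla\mathbf f(\mathbf x^\star)$. The size of an instance and the error of the stacked output $x^R$ after $R$ rounds are

$$
\mathcal D:=\Big(\|x^\star\|^2+\frac{\|g^\star\|^2}{n\mu^2}\Big)^{1/2},\qquad \mathcal E_R:=\frac{\|x^R-\mathbf x^\star\|}{\sqrt n}.
$$

### A. Algorithm Class

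**Definition 1.** A *τ-step method* maintains a subspace $\mathcal S\subset\mathbb R^{nd}$, initially $\{0\}$. In each round, at most $\tau$ times in succession, it selects $y\in\mathcal S$ and adjoins $\nabla\mathbf f(y)$ to $\mathcal S$. It then replaces $\mathcal S$ by $\mathcal S+W\mathcal S$. Its output belongs to $\mathcal S$.

The coefficients may be time-varying, adaptive, or random. Memory and the number of vectors mixed per round are unrestricted. The noise-free recursion of [1] is a 2-step method. The definition does require that agents use common coefficients and communicate through $W$.

### B. The Optimal Rates

Define

$$
r_\infty:=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1},\qquad r_1:=\max\Big\{1-\frac1{\sqrt\kappa},\,r_\infty\Big\},\qquad r_\tau:=r_\infty\quad(\tau\ge3). \tag{1}
$$

If $\chi\ge1+r_\infty$, let $r_2:=r_\infty$. Otherwise, let $r_2$ be the solution $r\in(0,1)$ of

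$$
\chi=1+\frac{4r(r-B)}{4r-B^2},\qquad B:=\kappa(1-r)^2-1-r\in(0,r]. \tag{2}
$$

For exact averaging ($\lambda=0$), the three rates solve

$$
\kappa(1-r_1)^2=1,\qquad \kappa(1-r_2)^2=1+2r_2,\qquad \kappa(1-r_3)^2=1+2r_3+r_3^2 .
$$

**Lemma 1.** If $\chi<1+r_\infty$, then (2) has a solution, and every solution satisfies $r_\infty<r<1-1/\sqrt\kappa$.

*Proof.* The function $B(r)$ decreases strictly from $\kappa-1$ to $-2$ on $[0,1]$. Let $r'<r''$ solve $B(r')=r'$ and $B(r'')=0$. The right side of the first equation in (2) is continuous on $[r',r'']$, with endpoint values $1$ and $1+r''$. Since $B(r_\infty)=(1+r_\infty)^2/\chi-(1+r_\infty)>0$, we have $r_\infty<r''$. Hence $\chi<1+r''$, and a solution exists.

For any solution, $\kappa(1-r)^2=1+r+B>1$, and expansion gives

$$
(1+r)^2-\kappa\chi(1-r)^2=\frac{B^2(B+3r-r^2)}{4r-B^2}>0 .
$$

These are the two asserted inequalities. ∎

The matching bounds below are proved for any solution of (2), so the solution is unique. Throughout, $h:=1-r$ and $\Delta:=4r-B^2$.

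### C. Differential Privacy

**Definition 2** ([1]). Two instances are *adjacent* if they differ only in one objective, by an affine function whose slope has Euclidean norm at most $\delta$. An algorithm is *$\epsilon$-differentially private* if the probability of each measurable set of complete transcripts changes by a factor of at most $e^\epsilon$ between adjacent instances.

## III. Fundamental Limits of Local Updates

We construct an objective that discloses one coordinate per gradient evaluation and a network that discloses one more per round. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and let $E_k=\operatorname{span}(e_1,\dots,e_k)$.

### A. Hard Objectives and Networks

**Lemma 2.** Let $\pi,t,u\in\ell^2$ satisfy $t_ju_j\ge0$ for all $j$, and put $\sigma=t-u$. Suppose that, for every $k$ in a set $\mathcal K$,

$$
\sum_{j>k}(t_ju_j+\pi_j\sigma_j)=u_k(\pi_k-t_k). \tag{3}
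$$

Let $\mathcal V$ be a finite-dimensional subspace containing $E_N$, $\pi$, and $\sigma$. Then some $f:\mathcal V\to\mathbb R$ satisfying Assumption 1 has

$$
\nabla f(\sigma-\pi)=L\sigma-\mu\pi,\qquad \nabla f(E_{k-1})\subset E_k\quad(k\in\mathcal K,\ k\le N).
$$

*Proof.* For $k\in\mathcal K$ with $k\le N$, set

$$
v_k=\sum_{j<k}\sigma_je_j+t_ke_k,\qquad c_k=\sum_{j<k}t_ju_j .
$$

Also set $v_\infty=\sigma$ and $c_\infty=\sum_jt_ju_j$. For a probability vector $\omega$ on these finitely many indices, let $v_\omega$ and $c_\omega$ be the corresponding averages. Define

$$
F(y)=\max_\omega\Big\{\langle v_\omega,y\rangle-\tfrac12\|v_\omega\|^2-c_\omega\Big\}.
$$

This is the conjugate of a 1-strongly convex function. Thus $F$ is convex with 1-Lipschitz gradient, and $\nabla F(y)=v_\omega$ for every maximizer $\omega$. Take $f=\frac\mu2\|\cdot\|^2+(L-\mu)F$.

At $y=\sigma-\pi$, the derivative of the concave maximand from vertex $\infty$ toward vertex $k$ is

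$$
-\langle v_k-\sigma,\pi\rangle+c_\infty-c_k=-u_k\pi_k+\sum_{j>k}\pi_j\sigma_j+\sum_{j\ge k}t_ju_j .
$$

It vanishes by (3). Hence $\nabla F(\sigma-\pi)=\sigma$, which gives the first claim.

Now let $y\in E_{k-1}$, and let $\omega$ be a maximizer. Write $\Omega$ for its mass on indices at least $k$ and $\Omega'$ for its mass on indices above $k$. Move the latter mass to $k$. The first $k-1$ coordinates of $v_\omega$ do not change, and those after $k$ become zero. Coordinate $k$ changes from $\Omega t_k-\Omega'u_k$ to $\Omega t_k$. Therefore $\frac12\|v_\omega\|^2$ increases by at most $\Omega't_ku_k$, while $c_\omega$ decreases by at least that amount. The new vector is again a maximizer, so $\nabla F(y)\in E_k$. ∎

**Lemma 3.** Let $f:\mathcal V\to\mathbb R$ satisfy Assumption 1. Let $M$ be symmetric on $\mathcal V$, with spectrum in $\{1\}\cup[-\lambda,\lambda]$. Suppose that $Mx^\star=x^\star$ and $\nabla f(x^\star)\perp\ker(I-M)$. Then there are an instance satisfying Assumptions 1 and 2, with minimizer $x^\star$, and a linear map $\iota$ into stacked vectors such that

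$$
\|\iota x\|=\sqrt n\|x\|,\qquad \nabla\mathbf f(\iota x)=\iota\nabla f(x),\qquad W\iota x=\iota Mx,\qquad \iota x^\star=\mathbf x^\star .
$$

*Proof.* Write the spectral decomposition as $M=\Pi_0+\sum_{j=1}^m\lambda_j\Pi_j$, with distinct $\lambda_j\in[-\lambda,\lambda]$. If $M=I$, take $m=1$, $\lambda_1=0$, and $\Pi_1=0$. Index the agents by $i\in\{-1,1\}^m$, and set

$$
O_i=\Pi_0+\sum_ji_j\Pi_j,\qquad f_i(x)=f(O_ix),\qquad w_{ii'}=\prod_j\frac{1+\lambda_ji_ji'_j}{2}.
$$

The matrix $W$ is positive, symmetric, and stochastic. Its eigenvalues are the products of subsets of the $\lambda_j$, so Assumption 2 holds. Each $O_i$ is a symmetric orthogonal matrix fixing $x^\star$, and $\sum_{i'}w_{ii'}O_{i'}=O_iM$. Thus $\iota x=(O_ix)_i$ has the stated properties. Finally, $\frac1n\sum_i\nabla f_i(x^\star)=\Pi_0\nabla f(x^\star)=0$. ∎

### B. The Lower Bound

**Theorem 1.** For every $\kappa>1$ and $\lambda\in[0,1)$, there is $c>0$ with the following property. For all $\tau,R\ge1$, there is an instance satisfying Assumptions 1 and 2, with $n$ and $d$ allowed to depend on $\tau$ and $R$, on which every τ-step method has

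$$
\mathcal E_R\ge c\,r_\tau^R\,\mathcal D>0 .
$$

*Proof.* Divide the coordinates into blocks of length $\tau+1$, numbered $k=0,1,\dots$. The first coordinate of a block is *free* and has $u=0$. The other $\tau$ are *chain* coordinates, and these form $\mathcal K$. We specify one pattern of values and multiply it by $r^k$ in block $k$.

At a chain coordinate,

$$
tu+\pi\sigma=\pi t-u(\pi-t).
$$

Call $\pi t$ its entry value and $u(\pi-t)$ its exit value. By telescoping, (3) follows from condition (a) below.

We also specify vectors $\phi_k$, which are unscaled shifts of one pattern. The vector $\phi_k$ is supported on block $k$ and the free coordinate of block $k+1$. We require:

- **(a)** Each exit value equals the next entry value, plus $\pi\sigma$ at the intervening free coordinate if there is one.
- **(b)** $\pi-\sigma$ is orthogonal to every $\phi_k$.
- **(c)** For some scalar $C_0$, $\sigma-\pi/\kappa=C_0\sum_kr^k\phi_k$, except possibly at coordinate 1.
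- **(d)** The $\phi_k$ vanish, or their Gram operator has spectrum in a positive interval with endpoint ratio $\chi$.

*Instance A: any $\tau$, with $r=r_\infty$.* Let $\xi=\sqrt\chi$ and $\nu=1/\sqrt\kappa$, so that $r=(\xi-\nu)/(\xi+\nu)$. The free coordinate has $(\pi,\sigma)=(\xi,-\nu)$. The first chain coordinate has $(\pi,t,u)=(1,\nu\xi,0)$, and the others are zero. Take

$$
\phi=(\chi-1;\ 2\xi,0,\dots,0;\ -\chi-1).
$$

All exit values vanish, and (a) reduces to $0=-\nu\xi+\nu\xi$. Condition (b) is the identity

$$
(\xi^2-1)(\xi+\nu)+2\xi(1-\nu\xi)-(\xi^2+1)(\xi-\nu)=0 .
$$

Condition (c) holds with $C_0=\nu(\xi-\nu)/(2\xi)$, because $2\xi C_0=\nu\xi-\nu^2$ and

$$
C_0\big(\chi-1-(\chi+1)/r\big)=-\nu-\nu^2\xi .
$$

The Gram operator is tridiagonal, with diagonal $2(\chi+1)^2$ and off-diagonal $-(\chi^2-1)$. Its spectrum lies in $[4(\chi+1),4\chi(\chi+1)]$.

*Instance B: $\tau=1$, with $r=1-\nu$.* This recovers the rate of [11]. The free coordinate and $\phi$ are zero, and $(\pi,t,u)=(1,\nu,r\nu)$. The entry value is $\nu$, the exit value is $r^2\nu$, and $\sigma=\pi/\kappa$. Hence (a)–(d) hold.

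*Instance C: $\tau=2$, with $r$ solving (2).* Let $\zeta=\sqrt{2r(r-B)/\Delta}$, so that $\chi=1+2\zeta^2$. The free coordinate has $(\pi,\sigma)=(\Delta\zeta/r,0)$. The two chain coordinates and the vector $\phi$ are

$$
(\pi,t,u)=(2+B,\ 2h,\ Bh),\qquad(\pi,t,u)=(2r+B,\ Bh,\ 2rh),
$$

$$
\phi=(\zeta;\ 1,-1;\ -\zeta).
$$

The first entry value is $2h(2+B)$. The first exit value and the second entry value both equal $Bh(2r+B)$. The second exit value is $r^2\cdot2h(2+B)$. This proves (a).

The chain coordinates contribute $2h(B-r)$ to $\langle\phi_0,\pi-\sigma\rangle$. The free coordinates contribute $\zeta^2\Delta(1/r-1)=2h(r-B)$. This proves (b).

For (c), use $1/\kappa=h^2/(1+r+B)$ and

$$
(2-B)(1+r+B)-h(2+B)=\Delta,
$$

$$
(B-2r)(1+r+B)-h(2r+B)=-\Delta .
$$

Thus $\sigma-\pi/\kappa$ equals $(C_0,-C_0)$ on the chain coordinates, with $C_0=h\Delta/(1+r+B)$. On the free coordinate it equals $-\Delta\zeta/(r\kappa)=C_0\zeta(1-1/r)$, as required.

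The Gram operator has diagonal $2+2\zeta^2$ and off-diagonal $-\zeta^2$. Its spectrum lies in $[2,2\chi]$, which proves (d).

*Completion.* Choose the instance with $r=r_\tau$. Add the same number to $\pi_1$ and $t_1=\sigma_1$ so that (c) also holds at coordinate 1. This is possible because $\kappa>1$. It changes neither $\pi-\sigma$ nor (3).

By (d), a positive multiple $H$ of $\sum_k\phi_k\phi_k^{\rm T}$ has spectrum in $\{0\}\cup[1-\lambda,1+\lambda]$. By (b) and (c),

$$
x^\star:=\sigma-\pi\in\ker H,\qquad L\sigma-\mu\pi\perp\ker H .
$$

Let $\Pi$ be the orthogonal projection onto $\ker H$. Set

$$
N=R(\tau+1)+1,\qquad \mathcal V_0=\operatorname{span}(E_N,\pi,\sigma),\qquad \mathcal V=\Pi\mathcal V_0\oplus(I-\Pi)\mathcal V_0 .
$$

Let $M$ be the compression of $I-H$ to $\mathcal V$. It is the identity on the first summand and has spectrum in $[-\lambda,\lambda]$ on the second. Apply Lemma 2 and then Lemma 3.

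We claim that $\mathcal S\subset\iota E_{k(\tau+1)+1}$ after $k\le R$ rounds. By Lemma 2, each gradient evaluation advances this bound by at most one chain coordinate. If $j<N$ is the last index of a block, the supports of the $\phi_k$ give $ME_j\subset E_{j+1}$. The claim follows by induction.

The output therefore vanishes on block $R+1$. In each instance the pattern of $\sigma-\pi$ is nonzero, so $\mathcal E_R$ is at least a fixed positive multiple of $r^{R+1}$. Finally, $\mathcal D^2=\|\sigma-\pi\|^2+\|\kappa\sigma-\pi\|^2$ depends only on $\kappa$, $\lambda$, and the choice among the three instances. ∎

For $\lambda=0$, the construction has two agents, with matrices $I$ and $O=2M-I$. At the end of a block, $E_j+OE_j\subset E_{j+1}\cap OE_{j+1}$. In this case the bound also holds if the agents use different coefficients and exchange all their vectors.

## IV. A Rate-Optimal Algorithm with Local Updates

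The algorithm alternates a local phase with the update of a tracking variable $\psi$, which estimates $hg^\star/\mu$. All formulas are written for stacked vectors. Only multiplication by

$$
\Lambda:=(I-W)/(1+\lambda)
$$

requires communication. The nonzero eigenvalues of $\Lambda$ lie in $[1/\chi,1]$.

### A. Local Routines

Represent a gradient evaluation at $y$ by the pair

$$
s=\frac{\nabla\mathbf f(y)-\mu y}{L-\mu},\qquad p=y-s .
$$

The agents store the most recent pair. For $\gamma\ge1$, the operation $\operatorname{Step}(\gamma,z)$ evaluates at

$$
y=(1-1/\gamma)\,p_{\rm stored}+z/\gamma,
$$

stores the new pair, and returns $s$.

Put $\beta=1-1/\gamma$, $q=(\gamma-1)/(\gamma+1)$, and $a=\beta q$. The routine $\mathcal R_{j,\gamma}(z)$ makes $j$ evaluations and returns $o=z-2\gamma\bar s$. It starts with $s_1=\operatorname{Step}(\gamma,z)$ and continues as follows.

- If $j=1$, set $\bar s=s_1$.
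- If $j=2$, compute $s_2=\operatorname{Step}(\gamma,z)$ and set $\bar s=(\beta s_1+s_2)/(\beta+1)$.
- If $j=3$, compute
$$
s_2=\operatorname{Step}\Big(\frac{\gamma+1}2,\ z-\frac{\gamma-1}2s_1\Big),\qquad s_3=\operatorname{Step}\big(\gamma,\ z-\gamma a(s_2-s_1)\big),
$$
and set $\bar s=(as_1+2qs_2+s_3)/(a+2q+1)$.

For $0<\gamma<1$, define $\mathcal R_{j,\gamma}(z)$ by running $\mathcal R_{j,1/\gamma}(z/\gamma)$ with the roles of $p$ and $s$ exchanged and multiplying the result by $-\gamma$.

### B. The Algorithm

Let $r=r_\tau$. If $\tau=1$ and $r_1>r_\infty$, first increase the bound $\lambda$ until $r_\infty=r_1$. Assumption 2 remains valid, and the new $\chi=(2-1/\sqrt\kappa)^2$ is at most $\kappa$. There are now two cases.

**Case I: $r=r_\infty$.** The state $X$ is one vector. With $\gamma=\kappa h/(1+r)=\sqrt{\kappa/\chi}$, the local phase is

$$
X\leftarrow r\,\mathcal R_{\min\{\tau,3\},\gamma}(X),\qquad m=X. \tag{4}
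$$

**Case II: $\tau=2$ and $r$ solves (2).** The state is a pair $X=(X_1,X_2)$. With $\gamma=1/h$, the local phase performs the following update twice:

$$
o=\mathcal R_{1,\gamma}(X_1),\qquad (X_1,X_2)\leftarrow\Big(X_2+\frac B2(o-X_1),\ ro\Big). \tag{5}
$$

It then sets

$$
m=\frac{(r-B/2)X_1+(1-B/2)X_2}{1+r-B}. \tag{6}
$$

In both cases, let $\alpha_\pm=\big((1+r)^2\pm\chi h^2\big)/(2r)$. Since $r\ge r_\infty$ and $\kappa>1$, we have $\alpha_->0$.

**Algorithm 1.** Use the first round to evaluate at $y=0$ and store $(p,s)$. Set $X=0$, and set $m^k=\psi^k=0$ for $k<0$. In the subsequent rounds $k=0,1,\dots$:

1. Run the local phase to obtain $m^k$.
2. Exchange one vector to compute
$$
\psi^k=(1+r^2)\psi^{k-1}-r^2\psi^{k-2}-\Lambda\Big[\alpha_-\big(m^k-r^2(m^{k-2}+\psi^{k-2})\big)+r\alpha_+\psi^{k-1}\Big]. \tag{7}
$$
3. Add $\psi^k$ to each component of $X$.
4. Output $\frac12(z+o)+\frac1{2\gamma}(z-o)$, where $z$ and $o$ are the input and output of the round's first call to $\mathcal R$.

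The output of the initialization round is zero. Algorithm 1 is a τ-step method whose coefficients depend only on $\mu$, $L$, $\lambda$, and $\tau$.

## V. Convergence Analysis

We show that the local phase contracts an energy by $r^2$ and that the total weighted energy added by communication is bounded.

### A. Local Energy Inequalities

Let $(p^\star,s^\star)$ be the pair at $y=\mathbf x^\star$, and define

$$
z^\star=p^\star+\gamma s^\star,\qquad o^\star=p^\star-\gamma s^\star,\qquad \psi^\star=h(p^\star+\kappa s^\star)=hg^\star/\mu .
$$

A tilde denotes the difference between a quantity and its starred reference value.

**Lemma 4.** Let $\Gamma=\max\{\gamma,1/\gamma\}$ and

$$
\theta_1=1-1/\Gamma,\qquad\theta_2=(1-1/\Gamma)^2,\qquad\theta_3=\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^2 .
$$

For each $j\in\{1,2,3\}$, there is a function $V$ of the most recent evaluation point $y$, with $0\le V\le C_\gamma\|y-\mathbf x^\star\|^2$, such that every call $o=\mathcal R_{j,\gamma}(z)$ satisfies

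$$
V^++\|\tilde o\|^2\le\theta_jV+\|\tilde z\|^2. \tag{8}
$$

*Proof.* The function $F(y)=\big(\sum_if_i(y_i)-\frac\mu2\|y\|^2\big)/(L-\mu)$ is convex with 1-Lipschitz gradient $s$. The same holds for $\frac12\|y\|^2-F(y)$, whose gradient is $p$. This exchange reduces $\gamma<1$ to $\gamma>1$, with (8) multiplied by $\gamma^2$. We may therefore assume $\gamma\ge1$.

Define

$$
G(y)=F(y)-F(\mathbf x^\star)-\langle s^\star,y-\mathbf x^\star\rangle-\tfrac12\|\tilde s\|^2 .
$$

The standard inequality $F(y')\ge F(y)+\langle s,y'-y\rangle+\frac12\|s'-s\|^2$, see [13], becomes

$$
G(y')\ge G(y)+\langle\tilde s,p'-p\rangle .
$$

Taking either point to be $\mathbf x^\star$ gives $0\le G(y)\le\langle\tilde s,\tilde p\rangle\le\frac14\|y-\mathbf x^\star\|^2$.

In one Step, $p-\beta p_{\rm stored}=(z-\gamma s)/\gamma$. Apply the last displayed inequality with $y'$ equal to the stored point, with weight $\beta$, and with $y'=\mathbf x^\star$, with weight $1-\beta$. This gives

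$$
G^+-\beta G\le\frac1\gamma\langle\tilde s,\ z-\gamma s-p^\star\rangle. \tag{9}
$$

We claim that each routine satisfies

$$
G^+-\theta_jG\le\frac{A_j}\gamma\big\langle\bar s-s^\star,\ \tilde z-\gamma(\bar s-s^\star)\big\rangle=\frac{A_j}{4\gamma^2}\big(\|\tilde z\|^2-\|\tilde o\|^2\big), \tag{10}
$$

where $A_1=1$, $A_2=\beta+1$, and $A_3=a+2q+1$. Then $V=4\gamma^2G/A_j$ proves the lemma.

For $j=1$, (10) is (9). For $j=2$, add the two instances of (9) with weights $\beta$ and $1$, and use convexity of the squared norm.

For $j=3$, the three Steps have contraction coefficients $\beta,q,\beta$. Their product is $4q^3/(1+q)^2\le q^2=\theta_3$. Add their inequalities with weights $\beta q,\beta,1$. With $(a_1,a_2,a_3)=(a,2q,1)$, $d_1=s_1-s_2$, and $d_3=s_3-s_2$, the right side is

$$
\frac1\gamma\sum_{l=1}^3a_l\langle\tilde s_l,\tilde z-\gamma\tilde s_l\rangle+a\langle d_1,d_3\rangle .
$$

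This equals the right side of (10) minus

$$
Q-\frac{\|ad_1+d_3\|^2}{A_3},\qquad Q:=a\big\|d_1-\tfrac12d_3\big\|^2+\big(1-\tfrac a4\big)\|d_3\|^2 .
$$

Since $0\le a\le q<1$, the Cauchy–Schwarz inequality gives

$$
\|ad_1+d_3\|^2\le\Big(1+\frac{9a}{4-a}\Big)Q\le(1+3a)Q\le A_3Q .
$$

The subtracted term is thus nonnegative, which proves (10). ∎

We use the following condition. It holds for all $\tau$ and $\lambda$ when $\kappa\ge4$, and for all $\tau$ and $\kappa$ when $\lambda=0$:

$$
\kappa\ge\min\{4,\chi\}\ \text{ if }\tau=1,\qquad \kappa\ge\min\{2,\chi\}\ \text{ if }\tau=2. \tag{11}
$$

**Lemma 5.** Suppose (11) holds. There are reference values $X^\star,m^\star$, linear in $(p^\star,s^\star)$, a positive definite quadratic form $\mathcal Q$, and constants $c_1,c_2>0$ with the following properties. The energy $U^k=\mathcal Q(\tilde X)+c_1V$ at the start of round $k$ satisfies

$$
U^{k+1}\le r^2U^k+c_2\big(\|\tilde m^k+\tilde\psi^k\|^2-\|\tilde m^k\|^2\big). \tag{12}
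$$

Moreover, the constant sequences $m^\star,\psi^\star$ satisfy (7).

*Proof.* *Case I.* We first check that $\theta_j\le r^2$ for $j=\min\{\tau,3\}$. Substituting $\gamma=\kappa h/(1+r)$, this is equivalent to the following inequalities.

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $\gamma\ge1$ | $\kappa h^2\le1$ | $\kappa h^2\le1+r$ | $\kappa h^2\le(1+r)^2$ |
| $\gamma<1$ | $\kappa\ge(1+r)^2$ | $\kappa\ge1+r$ | $\kappa\ge1$ |

The first row follows from $\kappa h^2=(1+r)^2/\chi$ and the definition of $r_\tau$. In the second row $\kappa<\chi$, so (11) suffices.

Take $X^\star=z^\star$, $m^\star=ro^\star$, $\mathcal Q=\|\cdot\|^2$, $c_1=r^2$, and $c_2=1$. By (8), $\|\tilde m^k\|^2+r^2V^+\le r^2U^k$. Since $z^\star=ro^\star+\psi^\star$, the next state error is $\tilde m^k+\tilde\psi^k$. This gives (12).

*Case II.* Here $\theta_1=r$. Take $c_1=r\Delta/4$, $c_2=1+r-B$, and

$$
\mathcal Q(X)=r\|X_1\|^2-B\langle X_1,X_2\rangle+\|X_2\|^2 .
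$$

This form is positive definite because $\Delta>0$. Expansion shows that the linear map in (5) satisfies

$$
\mathcal Q\Big(X_2+\frac B2(o-X_1),\,ro\Big)=r\Big[\mathcal Q(X)-\frac\Delta4\big(\|X_1\|^2-\|o\|^2\big)\Big]. \tag{13}
$$

Set $X^\star=(z^\star,z^\star+B\gamma s^\star)$. Two applications of this map with $o=o^\star$ give

$$
X^\star\ \mapsto\ (z^\star,ro^\star)\ \mapsto\ (ro^\star-B\gamma s^\star,\ ro^\star)=X^\star-(\psi^\star,\psi^\star).
$$

The last equality uses $(1+r+B)\gamma=\kappa h$. Let $m^\star$ be (6) evaluated at this last pair.

Both calls have reference input $z^\star$. Applying (8) and (13) to the errors along this reference path shows that each update multiplies the energy by at most $r$. Adding $\tilde\psi^k$ to both components then changes $\mathcal Q$ by $c_2(2\langle\tilde m^k,\tilde\psi^k\rangle+\|\tilde\psi^k\|^2)$. This gives (12).

*Stationarity.* Since $p^\star+s^\star=\mathbf x^\star$, we have $\Lambda s^\star=-\Lambda p^\star$. Hence $\Lambda\psi^\star=-h(\kappa-1)\Lambda p^\star$, and $\Lambda m^\star=-\eta\Lambda\psi^\star$ for a scalar $\eta$ computed below. Thus (7) holds if $r\alpha_+=\alpha_-\big((1-r^2)\eta+r^2\big)$, which rearranges to

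$$
\chi=\frac{1+r}{h}\cdot\frac{(1+r)\eta-r}{h\eta+r}. \tag{14}
$$

In Case I, $\eta=r(1+\gamma)/(h(\kappa-1))$, so

$$
(1+r)\eta-r=\frac{2r}{h(\kappa-1)},\qquad h\eta+r=\frac{2r\kappa}{(1+r)(\kappa-1)} .
$$

Equation (14) becomes $\kappa\chi h^2=(1+r)^2$, which holds for $r=r_\infty$.

In Case II, $\eta=P/P'$, where

$$
P=r(2-r)c_2+B(r-B/2),\qquad P'=c_2(B+3r-r^2).
$$

Expansion gives

$$
(1+r)P-rP'=\frac h2\big(\Delta+4r(r-B)\big),\qquad hP+rP'=\frac{1+r}2\Delta .
$$

Equation (14) is then exactly (2). ∎

### B. The Communication Filter

**Lemma 6.** In the setting of Lemma 5, for every $K\ge0$,

$$
\sum_{k=0}^Kr^{-2k}\big(\|\tilde m^k+\tilde\psi^k\|^2-\|\tilde m^k\|^2\big)\le\frac{r^2}{1-r^2}\|m^\star\|^2 .
$$

*Proof.* By the initialization and Lemma 5, the errors satisfy (7) for all $k\in\mathbb Z$. They are constant for $k<0$. It suffices to prove that

$$
\sum_{k\le K}r^{-2k}\|\tilde m^k+\tilde\psi^k\|^2\le\sum_{k\le K}r^{-2k}\|\tilde m^k\|^2, \tag{15}
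$$

because the negative indices contribute $r^2\|m^\star\|^2/(1-r^2)$ on the right.

We treat each eigenspace of $\Lambda$ separately. On the kernel, $\psi^k$ vanishes by (7), and $\psi^\star$ vanishes because $\sum_i\nabla f_i(x^\star)=0$. There (15) is an equality.

Consider an eigenvalue $w\in[1/\chi,1]$. With $\mathsf z$ denoting a unit delay, the transfer function from $r^{-k}\tilde m^k$ to $r^{-k}(\tilde m^k+\tilde\psi^k)$ is

$$
Y(\mathsf z)=\frac{k_2+k_1\mathsf z+\mathsf z^2}{1+k_1\mathsf z+k_2\mathsf z^2},\qquad k_1=w\alpha_+-r-\frac1r,\qquad k_2=1-w\alpha_- .
$$

We have $k_2<1$ and

$$
1+k_1+k_2=\frac{(\chi w-1)h^2}{r}\ge0,\qquad 1-k_1+k_2=\frac{(1-w)(1+r)^2}{r}\ge0 .
$$

Hence both roots of $x^2+k_1x+k_2$ lie in the closed unit disk. Indeed, nonreal roots have squared modulus $k_2<1$, and a real root outside $[-1,1]$ would force the product of the roots to exceed one.

It follows that $Y$ has no pole in the open disk. Its numerator and denominator have equal modulus on the unit circle, so any singularity there is removable and $|Y|\le1$ on the disk. By Parseval's identity, $Y$ defines a causal contraction on $\ell^2$.

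Finally, the weighted output equals the convolution of the weighted input with the impulse response of $Y$. Their difference solves the homogeneous recursion and decays exponentially as $k\to-\infty$. Solutions of that recursion grow at most linearly forward in time, so the difference is zero. Causality and contraction now give (15). ∎

### C. Optimal Linear Convergence

**Theorem 2.** Suppose Assumptions 1 and 2 and condition (11) hold. There is $C<\infty$, depending only on $\kappa$ and $\lambda$, such that Algorithm 1 satisfies

$$
\mathcal E_R\le C\,r_\tau^R\,\mathcal D\qquad(R\ge1).
$$

Consequently, the minimax value of $\mathcal E_R/\mathcal D$ over τ-step methods and instances of all sizes lies between $c\,r_\tau^R$ and $C\,r_\tau^R$.

*Proof.* Multiply (12) by $r^{-2k}$, sum over $k$, and apply Lemma 6. This gives

$$
U^k\le r^{2k}\Big(U^0+\frac{c_2\|m^\star\|^2}{1-r^2}\Big).
$$

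All reference values are linear combinations of $\mathbf x^\star$ and $g^\star/\mu$, with coefficients determined by $\kappa$, $\lambda$, and $\min\{\tau,3\}$. Initially $V\le C_\gamma\|\mathbf x^\star\|^2$. Hence $U^k\le C'r^{2k}n\mathcal D^2$.

For the first call of round $k$, positive definiteness of $\mathcal Q$ and (8) bound $\|\tilde z\|^2+\|\tilde o\|^2$ by a constant times $U^k$. The reference value of the output is

$$
\tfrac12(z^\star+o^\star)+\tfrac1{2\gamma}(z^\star-o^\star)=p^\star+s^\star=\mathbf x^\star .
$$

Taking $k=R-2$ proves the bound for $R\ge2$, and $\mathcal E_1\le\mathcal D$. Theorem 1 gives the matching lower bound. ∎

## VI. Differential-Privacy Analysis

The algorithm of [1] converges to the minimizer of a linearly perturbed problem, and its privacy analysis restricts the stepsize and the noise decay. Drawing the linear perturbation once, as in objective perturbation [16], [17], avoids these restrictions.

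Call an algorithm a *noisy τ-step method* if it is obtained from a τ-step method with objective-independent coefficients by adding random vectors whose joint law does not depend on the objectives. The algorithm of [1], with its parameters fixed, is a noisy 2-step method.

**Theorem 3.** Suppose Assumptions 1 and 2 and condition (11) hold.

(i) Let each agent independently draw $b_i$ with density proportional to $\exp(-\epsilon\|b\|/\delta)$ and run Algorithm 1 on $f_i(x)+\langle b_i,x\rangle$. The infinite transcript is $\epsilon$-differentially private in the sense of Definition 2. The outputs converge with factor $r_\tau$ to the point $x^\infty$ satisfying $\sum_i\nabla f_i(x^\infty)=-\sum_ib_i$. Moreover, with $C$ depending only on $\kappa$ and $\lambda$,

$$
(\mathbb E\,\mathcal E_R^2)^{1/2}\le C\,r_\tau^R\Big(\mathcal D+\frac{d\delta}{\mu\epsilon}\Big)+\sqrt{\frac{d(d+1)}n}\,\frac{\delta}{\mu\epsilon}.
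$$

(ii) Suppose a noisy τ-step method satisfies $\mathbb E\,\mathcal E_R\le C_1\rho^R\mathcal D+C_2$ for all instances and all $R$. Assume that $C_1$ and $\rho$ are uniform in the instance and in $R$, and that $C_2<\infty$ does not depend on the objectives. Then $\rho\ge r_\tau$.

*Proof.* (i) The transcript is a measurable function of the perturbed gradient maps. Passing to an adjacent instance is equivalent to translating one $b_i$ by a vector of norm at most $\delta$. This changes its density by a factor of at most $e^\epsilon$, which proves privacy.

The $b_i$ are centered, with $\mathbb E\|b_i\|^2=d(d+1)\delta^2/\epsilon^2$. Strong convexity gives $\|x^\infty-x^\star\|\le\|\sum_ib_i\|/(n\mu)$, which accounts for the last term. By smoothness, the perturbed instance has size at most $\mathcal D+(\kappa+2)\|(b_i)_i\|/(\mu\sqrt n)$. Theorem 2 and the triangle inequality complete the proof.

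(ii) Fix $R$, take the instance of Theorem 1, and replace each $f_i(x)$ by $t^2f_i(x/t)$. This preserves Assumption 1 and multiplies $\mathcal D$ by $t$. After division by $t$, the iterates are those of the original instance with all noise divided by $t$. By continuity, they converge to the noise-free iterates as $t\to\infty$. Fatou's lemma gives $c\,r_\tau^R\le C_1\rho^R$. Letting $R\to\infty$ proves the claim. ∎

As in [1], this adjacency relation protects the linear term of each objective. Theorem 3 makes no claim about more general changes.

## VII. Thresholds and Numerical Illustration

Let $\kappa\ge4$. Equations (1) and (2) and Lemma 1 give

$$
r_2<r_1\iff\sqrt\chi<2-\frac1{\sqrt\kappa},\qquad\qquad r_3<r_2\iff\chi<1+r_\infty .
$$

Thus the first local update never improves the optimal rate when $\lambda\ge3/5$, and the second never does when $\lambda\ge1/3$. Below each threshold, the corresponding update gives a strict improvement for all sufficiently large $\kappa$.

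For fixed $\lambda$ and $\kappa\to\infty$, passing to the limit in (1) and (2) gives

$$
\kappa(1-r_\tau)^2\to
\begin{cases}
\min\{1,4/\chi\},&\tau=1,\\[2pt]
\dfrac{6}{\chi+\sqrt{\chi^2-3\chi+3}},&\tau=2,\ \chi<2,\\[8pt]
4/\chi,&\text{otherwise}.
\end{cases}
$$

At $\lambda=0$ the limits are $1$, $3$, and $4$. The number of rounds per digit of accuracy therefore falls by a factor tending to $\sqrt3$ with one local update and to $2$ with two.

The following table evaluates the exact formulas at $\kappa=100$.

| $\lambda$ | No local update | One local update | Two or more |
|---|---|---|---|
| 0 | 0.900 | 0.837 | 0.818 |
| 1/10 | 0.900 | 0.842 | 0.834 |
| 1/3 | 0.900 | 0.868 | 0.868 |
| 1/2 | 0.900 | 0.891 | 0.891 |
| 3/5 | 0.905 | 0.905 | 0.905 |

## VIII. Conclusions

For $\kappa\ge4$, we determined the optimal worst-case rate of linear-span distributed methods for every number of local updates and every mixing bound. Depending on connectivity, exactly zero, one, or two local updates are needed to match any larger number. One transmitted vector per round suffices, and differential privacy under affine adjacency leaves the convergence factor unchanged. The optimality is over all networks with a given mixing bound, so a particular known network may admit a faster method. The exact rates for $\tau\le2$ outside condition (11) are not determined here.
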